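# Minimax-Optimal Utility for Private Federated Latent Diffusion on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated latent diffusion (PF-LDM), a client holds $n$ clean latents, and the federation pools $N$ private releases that retain a fraction $A$ of the signal variance. The existing utility theorem bounds the KL error for a mixture of $K$ Gaussians in $\mathbb R^d$. It scales as $K^4d^5$ and assumes separated means, bounded means and a warm start. We remove all three assumptions and determine the minimax error for every fixed $K$:
$$\min\left\{\frac{d}{n+A^sN},\ \sqrt{\frac{d}{n+A^2N}}\right\}+\frac1{n+A^sN}.$$
Here $s\le K$ is the largest number of components that overlap after privatization. One polynomial-time procedure attains this rate without knowing $s$ and at no extra privacy cost. We also determine the rates for unknown and client-specific weights. With separation and a warm start, the optimal error is $Kd/(n+AN)$ up to absolute constants.

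## 1 Introduction

Forward diffusion can serve as a privacy mechanism. Patel et al. (2026) let clients release noised records once, train a global model on the releases, and finish generation with a local model. PF-LDM (Anonymous, 2027) moves this protocol to latent space. For an equally weighted Gaussian mixture with means of norm at most $B$, its utility theorem (Theorems 4.2 and G.5 there) gives
$$\mathrm{KL}(q\|p)\le\widetilde{\mathcal O}\left[K^4d^5\left(\frac{B^8A}{N}+\frac{B^{10}(1-A)}{n}\right)\right].\tag{1}$$

This guarantee is weakest when privacy is strongest. For $A\le1/2$, the bound stays at the local-only order however large $N$ becomes. It also requires the components to remain separated after noise is added.

For clean data, the sharp rate is $d/n$ when $K$ and $B$ are fixed (Doss et al., 2023; He & Cheng, 2026). Applied to the releases, the underlying moment comparison gives $d/(A^{2K-1}N)$. Daras et al. (2025) combine clean and noisy data, but their rates concern the mixing distribution rather than the density. This leaves a basic question: *what is the smallest KL error a client can reach from its own latents and the private releases?*

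**Our contributions.**

- **The minimax rate.** We prove the rate in the abstract, with a matching lower bound in $n,N,d$ and $A$ for every $s$ (Theorems 4.1 and 4.2). It has no logarithmic factors and no dependence on $B$.
- **Unknown and personalized weights.** We give matching bounds when the weights are unknown, and when they differ between clients (Theorem 4.3).
- **Optimal dependence on $K$.** With separation and a warm start, we replace (1) by $64Kd/(n+AN)$ and show that this is optimal (Theorem 4.4).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $P_V$ for projection onto $V$, and $P_V^\perp=I-P_V$. Unless stated otherwise, $C,c>0$ depend only on $K$ and on a lower bound $w_0$ for the mixture weights.

**Problem Setup.** Let $\Gamma=\sum_{j=1}^Kw_j\delta_{\mu_j}$. The means are arbitrary points of $\mathbb R^d$ and may coincide. Except in Theorem 4.3, $w_j=w_0=1/K$. For $0<b\le1$, the *level-$b$ mixture* is
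$$q_\Gamma^b=\sum_jw_j\,\mathcal N(b\mu_j,I_d).$$
The clients together hold $N$ independent latents from $q=q^1_\Gamma$. We fix one client, which holds $n\ge3$ of them.

**Private Releases.** Put $A=\bar\alpha_{t_0}=1/(1+\sigma^2)\in(0,1)$ and $a=\sqrt A$. A latent $X$ is released as $aX+\sqrt{1-A}\,\xi$ with $\xi\sim\mathcal N(0,I_d)$, so the releases have law $q^a=q_\Gamma^a$.

As in the proof of (1), we analyze releases for which clipping is inactive. If $\max_j|\mu_j|\le B$ and the clipping radius satisfies $C_z\ge B+\sqrt d+\sqrt{2\log(N/\beta)}$, then nothing is clipped with probability at least $1-\beta$. Our probability statements then hold for the clipped protocol with an additive loss of $\beta$.

**Composed Density.** Given a global model $g$ and a local model $f$, PF-LDM draws from $g$ and applies the exact reverse transition $R_f$ of $f$. The output $p=gR_f$ satisfies
$$\mathrm{KL}(q\|p)\le \mathrm{KL}(q^a\|g)+\mathbb E_{q^a}\mathrm{KL}(R_q\|R_f)\le\mathrm{KL}(q^a\|g)+\mathrm{KL}(q\|f).\tag{2}$$
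Both inequalities follow from the chain rule (Anonymous, 2027, Appendix G).

**Overlap and Effective Sample Sizes.** Define
$$s(\Gamma)=\max_j\#\{i:\ a|\mu_i-\mu_j|\le1\},\qquad N_\ell=n+A^\ell N.$$
Every mixture has $s(\Gamma)\le K$. The separation assumed for (1) forces $s(\Gamma)=1$ when $K,d\ge2$.

**Fourier Norms.** For $\nu=\sum_jc_j\delta_{x_j}$ with scalar or vector coefficients, set
$$\mathcal F\nu(\omega)=\sum_jc_je^{i\langle\omega,x_j\rangle},\qquad\|\nu\|_r=\sup_{|\omega|\le r}|\mathcal F\nu(\omega)|.$$

Appendix A discusses related work and the origin of our tools.

## 3 Methodology

We keep the releases and the two-stage sampler of PF-LDM and change how the models are fitted. The server broadcasts the pooled releases. The client then has a level-1 sample of size $m_1=n$ and a level-$a$ sample of size $m_a=N$.

Number all records client by client and split them into three folds by their index modulo 3. A release belongs to the fold of its record. The folds are independent, and each contains at least $m_b/5$ points of level $b$.

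**Algorithm 1** (Local model training)

1. For $b\in\{1,a\}$, let $V_b$ be the span of the top $\min(K,d)$ right singular vectors of the level-$b$ data matrix in fold 1.
2. Let $\hat\psi_b(\omega)$ be the average of $P_{V_b}^\perp Y\,e^{i\langle\omega,Y\rangle}$ over level-$b$ points $Y$ in fold 2. Let $W_b$ be the span of the top $\min(K,d)$ eigenvectors of the real matrix $\mathbb E_{\omega\sim\mathcal N(0,P_{V_b})}\hat\psi_b(\omega)\hat\psi_b(\omega)^*$.
3. Put $S=V_1+W_1+V_a+W_a$. Let $\hat\varphi_b(\omega)$ be the average of $e^{i\langle\omega,Y\rangle}$ over level-$b$ points in fold 3. Among equally weighted $K$-atomic measures $\Gamma'$ on $S$, choose $\hat\Gamma$ to minimize, to within 1,
$$\mathcal L(\Gamma')=\sum_{b\in\{1,a\}}m_b\,\mathbb E_{\omega\sim\mathcal N(0,P_S)}\big|\hat\varphi_b(\omega)-e^{-|\omega|^2/2}\mathcal F\Gamma'(b\omega)\big|^2.$$
4. Return $f=q^1_{\hat\Gamma}$.

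**Global Training and Generation.** The server runs the same procedure on one sample, treating the releases as level-1 data from $q^a$. This gives $g$. Both models are Gaussian mixtures, so their scores belong to the denoiser class used for (1). The client generates from $p=gR_f$.

## 4 Main Results

### 4.1 Privacy Guarantees

The uploads are unchanged, and everything the server computes or broadcasts is a function of them. By post-processing, the $(\epsilon,\delta)$-local DP guarantee of Anonymous (2027, Theorem 4.1) still holds, with
$$\epsilon=2C_z^2/\sigma^2+C_z\sqrt{8\log(1/\delta)}/\sigma.$$
The local model stays with its client and sees other clients' records only through their releases.

### 4.2 Utility Guarantees

For $1\le s\le K$, define
$$\rho_s=\min\left\{\frac d{N_s},\sqrt{\frac d{N_2}}\right\}+\frac1{N_s}.$$

**Theorem 4.1 (Utility without assumptions on the means).** *Let $s=s(\Gamma)$ and $t\ge1$, and suppose $t\rho_s\le c$. With probability at least $1-e^{-t}$, the composed density of Section 3 satisfies*
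$$\mathrm{KL}(q\|p)\le Ct\rho_s.$$
*The procedure uses neither $s$ nor $t$. For fixed $K$, it can be implemented with $\mathrm{poly}(N,d)$ real-number operations.*

**Theorem 4.2 (Matching lower bound).** *Fix any $d,n,N,A$ and $1\le s\le K$. For every estimator $\hat p$ based on the client's latents and all releases, there is an equally weighted $\Gamma$ with $s(\Gamma)\le s$ such that*
$$\Pr\big[\mathrm{KL}(q\|\hat p)\ge c\min\{1,\rho_s\}\big]\ge1/4.$$

Thus, up to constants, a small error $\alpha$ is attainable exactly when
$$N_s\ge d/\alpha,\qquad\text{or}\qquad N_2\ge d/\alpha^2\ \text{ and }\ N_s\ge1/\alpha.$$
For fixed $(\epsilon,\delta)$ and $B\le\sqrt d$, the clipping radius in Section 2 gives $A=\widetilde\Theta(1/d)$. Then $\widetilde{\mathcal O}(d^3/\alpha^2)$ releases reduce the client's need to $\mathcal O(1/\alpha)$ clean latents, in any dimension.

The two samples can succeed together where each fails alone. Take $n=d$, $A=1/d$, $N=d^4$ and $s\ge4$. With either sample removed, the proof of Theorem 4.2 gives constant error. With both, the error is of order $d^{-1/2}$.

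A local model trained only on local data loses this gain, even with an exact global model. For $K=1$, composing $g=\mathcal N(a\mu,I)$ with $f=\mathcal N(\hat\mu,I)$ gives $p=\mathcal N(A\mu+(1-A)\hat\mu,I)$. If $\hat\mu$ uses only local data, the worst-case expected error is at least $(1-A)^2d/(2n)$.

**Theorem 4.3 (Unknown weights).** *Let $K\ge2$ and $0<w_0<1/K$. Let the means be arbitrary, and let all weights be unknown and at least $w_0$. In each case below, some estimator has KL error at most $Ct\rho$ with probability $1-e^{-t}$ whenever $t\ge1$ and $t\rho\le c$. Every estimator has error at least $c\min\{1,\rho\}$ with probability at least $1/4$ on some instance.*

*(i) If all clients share their means and weights, then $\rho=\min\{d/N_K,\sqrt{d/N_2}\}+1/N_{2K-1}$.*

*(ii) If clients share their means but each has its own weights, then $\rho=\min\{d/n,\sqrt{d/N_2}\}+1/n$.*

In (i), the power $A^{2K-1}$ enters only a dimension-free term. The last theorem returns to the setting of (1).

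**Theorem 4.4 (Optimal dependence on $K$).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $1\le r\le\sqrt d$, and suppose*
$$a\min_{i\ne j}|\mu_i-\mu_j|\ge C_0\big(r+\sqrt{\log 2K}\big).$$
*Suppose that, for $b\in\{1,a\}$, fixed starting points within distance $r$ of the $b\mu_j$ are given. Then a composed density satisfies*
$$\mathbb E\,\mathrm{KL}(q\|p)\le\frac{64Kd}{n+AN}.$$
*Under these assumptions, every estimator has worst-case expected error at least $c_0\min\{1,Kd/(n+AN)\}$.*

For $2\le K\le d$, the separation and warm-start assumptions of (1) imply these hypotheses. For $K>d$, (1) is stated with separation of order $\sqrt{\log d}$, while we require $\sqrt{\log K}$.

## 5 Discussion

The utility of a latent representation depends on how many components overlap after privatization, and we have determined this dependence. Several limitations remain. The constants in Theorems 4.1–4.3 grow rapidly with $K$, as does the exponent in the running time. Our training rule differs from gradient descent on the DDPM objective. Like (1), our bounds assume exact sampling from the fitted models. The lower bounds concern the Gaussian release of PF-LDM and do not cover other privacy mechanisms.

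## A Related Works

**Clean and Noisy Samples.** The closest statistical model is that of Daras et al. (2025). They showed that noisy data can locate the subspace of the means while a few clean points resolve the mixture within it. The term $\sqrt{d/N_2}$ reflects that idea. Do & Dao (2026) give a learner polynomial in $K$, and total variation bounds from noisier observations in a nonparametric class. Wu & Huang (2026) analyze personalized diffusion without privacy noise.

**Gaussian Mixtures.** The three stages of Algorithm 1 follow He & Cheng (2026), as does the splitting of the projection error into a linear and a quadratic part. They use Hermite statistics of degree up to $2K-1$ on clean data, with bounded means and arbitrary weights. We use Fourier statistics and show that the linear part costs only $A^{-s}$, for unbounded means.

For separated mixtures, Kwon & Caramanis (2020) obtain the single-sample rate $Kd/n$ up to logarithms. The upper bound in Theorem 4.4 is a rescaled, logarithm-free version of that rate. Its proof uses cellwise moment equations, an idea of Regev & Vijayaraghavan (2017).

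**Exponential Sums.** Lemma B.1(a) is a form of Turán's lemma (see Nazarov, 1993). Exponents governed by cluster size appear in super-resolution (Batenkov et al., 2019). Hundrieser et al. (2025) use the fact that $K$ moments determine an equally weighted $K$-atomic measure, which also underlies Lemma B.1(e).

## B Additional Preliminaries

Given at most $2K$ points, join two when their distance is below $1/(4Kr)$. We call the connected components *$r$-groups*. Each has diameter at most $1/(2r)$.

The norms $\|\nu\|_r$ can be computed within the span of the atoms. Hence parts (a), (d) and (e) below also hold in $\mathbb R^d$.

**Lemma B.1.** *Let $\nu=\sum_{j=1}^mc_j\delta_{x_j}$ on $\mathbb R^k$, with $m\le2K$, $k\le4K$, and scalar or vector coefficients. Let $0<r\le R$.*

*(a) $\|\nu\|_R\le C(R/r)^{m-1}\|\nu\|_r$.*

*(b) $\|\nu\|_r^2\le C\,\mathbb E_{\omega\sim\mathcal N(0,I_k)}\big[e^{-|\omega|^2}|\mathcal F\nu(r\omega)|^2\big]$.*

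*(c) For smooth, compactly supported $\chi$, $\|\chi\nu\|_1\le C_\chi\|\nu\|_1$. The constant is unchanged when $\chi$ is translated.*

*(d) The restriction to an $r$-group $G$ satisfies $\|\nu|_G\|_r\le C\|\nu\|_r$.*

*(e) If instead $\nu=\sum_{j=1}^m(\delta_{x_j}-\delta_{y_j})$ with $m\le K$, then $\|\nu\|_R\le C(R/r)^m\|\nu\|_r$.*

*Proof.* By scaling, take $r=1$.

(a) Fix $|\omega|\le R$. Put $M=\lceil mR\rceil$, $\theta=\omega/M$ and $z_j=e^{i\langle\theta,x_j\rangle}$. Newton interpolation gives, for $z\in\{z_1,\dots,z_m\}$,
$$z^M=\sum_{l=0}^{m-1}h_{M-l}(z_1,\dots,z_{l+1})\prod_{j\le l}(z-z_j).$$
The complete homogeneous polynomial $h_{M-l}$ has $\binom Ml$ monomials, each of modulus 1. The absolute values of the coefficients of the product sum to at most $2^l$. Evaluate at $z_j$, multiply by $c_j$ and sum. Since $|\sum_jc_jz_j^l|\le\|\nu\|_1$ for $0\le l\le m$, we obtain $|\mathcal F\nu(\omega)|\le\sum_{l<m}(2M)^l\|\nu\|_1$.

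(b) For any $\theta$, define $z_j$ as above. The polynomial $\prod_j(1-z/z_j)$ has constant term 1 and vanishes at every $z_j$. Therefore
$$|\mathcal F\nu(\omega)|\le2^m\sum_{l=1}^m|\mathcal F\nu(\omega+l\theta)|.$$
Take $|\omega|\le1$, square, and average over $|\theta|\le1$. Each $\omega+l\theta$ has a bounded density on the ball of radius $m+1$, where the Gaussian weight is bounded below.

(c) Write $\chi(x)=\int\check\chi(u)e^{i\langle u,x\rangle}du$, so that $\mathcal F(\chi\nu)(\omega)=\int\check\chi(u)\mathcal F\nu(\omega+u)\,du$. By (a), we may take $C_\chi=C\int|\check\chi(u)|(1+|u|)^{2K}du$.

(d) Choose $\chi$ with $\chi(0)=1$ that vanishes for $|x|\ge1/(4K)$. Then $\nu-\nu|_G=\prod_{x\in G}(1-\chi(\cdot-x))\,\nu$. Apply (c) at most $2K$ times.

(e) Take $M,\theta,z_j$ as in (a), and put $z_j'=e^{i\langle\theta,y_j\rangle}$ and $\eta=\|\nu\|_1$. For $m=1$, use $|z^M-z'^M|\le M|z-z'|$.

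For $m\ge2$, let $P(u)=\prod_j(1-z_ju)$ and $Q(u)=\prod_j(1-z'_ju)$. The first $m$ power sums of the $z_j$ and the $z'_j$ differ by at most $\eta$. Newton's identities give $|P-Q|\le C'\eta$ on the unit disc. If $C'\eta M^m>1/2$, the claim follows from $|\mathcal F\nu|\le2m$.

Otherwise, put $\varrho=1-1/M$. On $|u|\le\varrho$ we have $|Q|\ge M^{-m}$, so $|P/Q-1|\le1/2$. Thus $\log(P/Q)$ is analytic there, and $|\log(P/Q)|\le2C'\eta/|Q|$. Its $M$-th Taylor coefficient is $-\mathcal F\nu(\omega)/M$. By Hölder's inequality, the average of $1/|Q|$ over $|u|=\varrho$ is at most
$$\frac1{2\pi}\int_0^{2\pi}|1-\varrho e^{i\phi}|^{-m}d\phi\le\frac{M^{m-2}}{1-\varrho^2}\le M^{m-1}.$$
Cauchy's formula and $\varrho^{-M}\le4$ now give $|\mathcal F\nu(\omega)|\le8C'\eta M^m$. ∎

We also need a standard $\chi^2$ bound. If $\Gamma'$ has mass at least $w_0$ at the origin, then $q^b_{\Gamma'}$ dominates $w_0$ times the standard Gaussian density. With $\nu=\Gamma-\Gamma'$ and $M_l=\int x^{\otimes l}d\nu$, this gives
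$$\mathrm{KL}(q^b_\Gamma\|q^b_{\Gamma'})\le\frac1{w_0}\iint e^{b^2\langle x,y\rangle}d\nu(x)\,d\nu(y)=\frac1{w_0}\sum_{l\ge1}\frac{b^{2l}\|M_l\|_F^2}{l!}.\tag{3}$$

**Lemma B.2.** *Let $\Gamma,\Gamma'$ be $K$-atomic with weights at least $w_0$, and let $\eta=\|\Gamma-\Gamma'\|_1$. Then $\eta\le4\,\mathrm{TV}(q^1_\Gamma,q^1_{\Gamma'})$. If $\eta\le c$, then $\mathrm{KL}(q^1_\Gamma\|q^1_{\Gamma'})\le C\eta^2$.*

*Proof.* The first claim holds because $q^1_\Gamma$ has characteristic function $e^{-|\omega|^2/2}\mathcal F\Gamma(\omega)$.

For the second, work in the span of all the atoms and form their 1-groups. By Lemma B.1(d) at $\omega=0$, each group has $|\Gamma(G)-\Gamma'(G)|\le C\eta<w_0$. Hence both masses are at least $w_0$. The two vectors of group masses therefore have KL divergence at most $C\eta^2$. Also, the difference $\nu$ of the normalized restrictions to $G$ has $\|\nu\|_1\le C\eta$.

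By the log-sum inequality, it remains to bound the divergence within a group. Translate an atom of $\Gamma'|_G$ to the origin. Fix a smooth, compactly supported $\chi$ equal to $e^{|x|^2/2}$ on the unit ball. Parts (a) and (c) give
$$\iint e^{\langle x,y\rangle}d\nu\,d\nu=\mathbb E_{\omega\sim\mathcal N(0,I)}|\mathcal F(\chi\nu)(\omega)|^2\le C\eta^2\,\mathbb E(1+|\omega|)^{4K}\le C\eta^2.$$
Now apply (3). ∎

## C Proof of Theorem 4.1

Each event below fails with probability at most $Ce^{-t}$. Replacing $t$ by a constant multiple of $t$ gives the stated probability. We use only union bounds across the two levels, so their dependence is harmless.

Put $e_b=\sqrt{dt/m_b}$, and let $\Gamma_S$ be the image of $\Gamma$ under $P_S$. Since $N_\ell\le2N$ and $\rho_s<1$, we have
$$e_a^2\le2t\rho_s\le2c.\tag{4}$$
In Steps 1 and 2, fix a level $b$ with $e_b$ below a sufficiently small constant. By (4), this includes $b=a$. Write $V=V_b$, $W=W_b$, $T_j=P_V^\perp\mu_j$ and $R_j=P_S^\perp\mu_j$. Let $h\ge m_b/5$ be the size of the fold in use.

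**Step 1: The coarse subspace.** We show that
$$\max_jb^2|T_j|^2\le Ce_b.\tag{5}$$
This is trivial if $d\le K$. Otherwise, write the data matrix as $\Theta+Z$. The rows of $\Theta$ are among the $b\mu_j$, and $Z$ is an independent standard Gaussian matrix.

Let $P_0$ project onto a $K$-dimensional space containing the means, and let $\Pi$ project onto the column space of $\Theta$. Expanding $\|(\Theta+Z)P_V\|_F^2\ge\|(\Theta+Z)P_0\|_F^2$ gives
$$\begin{aligned}\|\Theta P_V^\perp\|_F^2&\le-2\langle\Theta P_V^\perp,Z\rangle+\langle Z^\top Z-hI,P_V-P_0\rangle\\&\le2\|\Theta P_V^\perp\|_F\|\Pi Z\|_F+2K\|Z^\top Z-hI\|_{\rm op}.\end{aligned}$$
Given $\Theta$, the variable $\|\Pi Z\|_F^2$ is chi-squared with at most $Kd$ degrees of freedom, so it is at most $Cdt$. By the standard Gaussian matrix bound, all singular values of $Z$ lie within $\sqrt d+\sqrt{2t}$ of $\sqrt h$ with probability $1-2e^{-t}$. Thus $\|\Theta P_V^\perp\|_F^2\le C\sqrt{hdt}$.

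By Chernoff's bound, each component supplies at least $w_0h/2$ rows. This proves (5). In particular, $b|R_j|\le b|T_j|\le1/8$.

**Step 2: The refined subspace.** Condition on fold 1. A point $Y$ with label $J$ has $P_V^\perp Y=bT_J+\xi$, where $\xi$ is standard Gaussian on $V^\perp$ and independent of $(J,P_VY)$. For $\omega\in V$, the mean of $\hat\psi_b(\omega)$ is therefore
$$\psi(\omega)=b\,e^{-|\omega|^2/2}\sum_jw_jT_je^{ib\langle\omega,\mu_j\rangle}.$$

Work in the Hilbert space $L^2(\mathcal N(0,P_V);\mathbb C^d)$. The terms $bT_J$ contribute to $\hat\psi_b-\psi$ an average of independent centered elements of norm at most 1. By bounded differences, this average has norm at most $C\sqrt{t/h}$.

Given the points $P_VY$, the contribution of the $\xi$ is a linear function of a standard Gaussian vector. Its Lipschitz constant is at most $h^{-1/2}$, and its mean squared norm is at most $d/h$. Gaussian concentration then gives $\|\hat\psi_b-\psi\|\le Ce_b$.

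The space $W$ minimizes $\|P_W^\perp\hat\psi_b\|$ among spaces of its dimension. Comparing it with a space containing all the $T_j$ gives $\|P_W^\perp\hat\psi_b\|\le\|\hat\psi_b-\psi\|$. Hence
$$\|P_S^\perp\psi\|\le\|P_W^\perp\psi\|\le2\|\hat\psi_b-\psi\|\le Ce_b.$$
Define the vector-valued measure $\tau=\sum_jw_jR_j\,\delta_{P_V\mu_j}$. Then $P_S^\perp\psi(\omega)=be^{-|\omega|^2/2}\mathcal F\tau(b\omega)$, so Lemma B.1(b) yields
$$\|\tau\|_b\le Ce_b/b.\tag{6}$$

**Step 3: The projection error.** We have $\mu_j=P_V\mu_j+T_j$ and $P_S\mu_j=P_V\mu_j+(T_j-R_j)$, with $|T_j-R_j|\le|T_j|$. For $|\omega|\le1$, Taylor's formula gives
$$\big|e^{i\langle\omega,\mu_j\rangle}-e^{i\langle\omega,P_S\mu_j\rangle}-i\langle\omega,R_j\rangle e^{i\langle\omega,P_V\mu_j\rangle}\big|\le|T_j|^2.$$
Together with the Lipschitz bound for $e^{ix}$, this shows
$$\|\Gamma-\Gamma_S\|_1\le\min\Big\{\|\tau\|_1+\max_j|T_j|^2,\ \max_j|R_j|\Big\}.\tag{7}$$

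At level 1, (5)–(7) give $\|\Gamma-\Gamma_S\|_1\le Ce_1$. This bound holds trivially when $e_1$ is not small.

At level $a$, form the $a$-groups of the points $P_V\mu_j$. Two indices in one group satisfy $a|\mu_i-\mu_j|\le\frac12+\frac14<1$, so each group has at most $s$ indices.

- If $s\ge2$, apply Lemma B.1(d) and then (a) to each group. This gives $\|\tau\|_1\le Ca^{1-s}\|\tau\|_a\le Ce_aa^{-s}$. By (5), we also have $|T_j|^2\le Ce_aa^{-s}$.
- If $s=1$, the groups are single indices, and Lemma B.1(d) with (6) gives $|R_j|\le Ce_a/a$.

In both cases, $\|\Gamma-\Gamma_S\|_1\le Ce_aa^{-s}$. Moreover, (5) and (7) give $\|\Gamma-\Gamma_S\|_1^2\le Ce_a/A$. Using $\min\{1,x\}\le\sqrt x$, we conclude that
$$\|\Gamma-\Gamma_S\|_1^2\le C\min\left\{1,\frac{dt}n,\frac{dt}{A^sN},\sqrt{\frac{dt}{A^2N}}\right\}\le Ct\min\left\{\frac d{N_s},\sqrt{\frac d{N_2}}\right\}.\tag{8}$$

**Step 4: The fitting error.** Condition on folds 1 and 2. This fixes $S$, which has dimension at most $4K$. Each $\hat\varphi_b$ is an average of independent unit vectors in $L^2(\mathcal N(0,P_S))$, with mean $e^{-|\omega|^2/2}\mathcal F\Gamma_S(b\omega)$. Bounded differences gives $\mathcal L(\Gamma_S)\le Ct$, and hence $\mathcal L(\hat\Gamma)\le Ct$.

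Put $\nu=\hat\Gamma-\Gamma_S$. The triangle inequality and Lemma B.1(b) give
$$\|\nu\|_1^2\le Ct/n,\qquad\|\nu\|_a^2\le Ct/N.\tag{9}$$

Form the $a$-groups of the $2K$ atoms of $\hat\Gamma$ and $\Gamma_S$, counted with multiplicity. Since $a|R_j|\le1/8$, each group contains at most $s$ atoms of $\Gamma_S$, as in Step 3. By Lemma B.1(d) and (4),
$$|\nu(G)|\le C\sqrt{t/N}<1/K.$$
So each group contains equally many atoms of the two measures. Lemma B.1(e) now gives $\|\nu|_G\|_1\le Ca^{-s}\|\nu|_G\|_a\le Ca^{-s}\|\nu\|_a$. Summing over groups and using (9),
$$\|\hat\Gamma-\Gamma_S\|_1^2\le Ct\min\left\{\frac1n,\frac1{A^sN}\right\}\le\frac{Ct}{N_s}.\tag{10}$$

**Step 5: Composition.** By (8), (10) and Lemma B.2, $\mathrm{KL}(q\|f)\le Ct\rho_s$. Apply the level-1 parts of Steps 1–4 to the server's sample, whose means are $a\mu_j$. With Lemma B.2, they give $\mathrm{KL}(q^a\|g)\le Cdt/N$. The error bound follows from (2) and (4).

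**Step 6: Running time.** Step 4 needs only $\mathcal L(\hat\Gamma)\le Ct$. Fix a cubic lattice of spacing $1/N$ in $S$. Restrict the atoms to lattice points within distance $N+K$ of some $P_SY/b$, where $Y$ is a level-$b$ point in fold 3. For fixed $K$ there are polynomially many candidates, and $\mathcal L$ is a sum of explicit Gaussian integrals.

Since $t/N_1\le c$, some level has $b^2m_b\ge t/(2c)$. At that level, each point has probability bounded below of having label $j$ and satisfying $|P_S(Y-b\mu_j)|\le1$. Except with probability $Ce^{-t}$, fold 3 contains such a point for every $j$.

Because $1/b\le\sqrt N$, rounding $\Gamma_S$ to the lattice then produces a candidate. Its objective is at most $2\mathcal L(\Gamma_S)+C$, so exhaustive search suffices. ∎

## D Proof of Theorem 4.2

**Step 1: Reduction to testing.** The client's own releases are randomized functions of its latents. Hence the KL divergence between the data laws under $\Gamma$ and $\Gamma'$ is at most
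$$n\,\mathrm{KL}(q^1_\Gamma\|q^1_{\Gamma'})+N\,\mathrm{KL}(q^a_\Gamma\|q^a_{\Gamma'}).\tag{11}$$

Consider a family whose members are pairwise at $\|\cdot\|_1$-distance at least $c\lambda$. Suppose one of the following holds:

- $d\ge5$, there are at least $2^{d-1}$ members, and each data law has divergence at most $(d-1)(\log2)/4$ from one reference law;
- there are two members, and their data laws have divergence at most $1/2$.

By Fano's or Le Cam's inequality, every test errs with probability at least $1/4$ on some member. Apply this to the test that selects the member closest to $\hat p$ in total variation. On the error event, Lemma B.2 and Pinsker's inequality give $\mathrm{KL}(q\|\hat p)\ge c\lambda^2$.

Let $u_1$ be the first basis vector. In both families below, $K-s$ means are fixed at $10Klu_1/a$ for $l=1,\dots,K-s$. The other $s$ means lie within distance 1 of $0,u_1,\dots,(s-1)u_1$, so $s(\Gamma)\le s$. By convexity, we may bound (11) by applying (3) to the normalized mixture of these $s$ components.

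**Step 2: The dimension-dependent term.** Let $d\ge5$ and $c_j=(-1)^j\binom{s-1}j$ for $0\le j<s$. For $v\perp u_1$ with $|v|\le\lambda$, let $\Gamma_v$ have moving means $ju_1+c_jv$.

Compare $\Gamma_v$ with $\Gamma_0$. The part of $M_l$ that is linear in $v$ has the factor $\sum_jc_jj^{l-1}$, which vanishes for $1\le l<s$. Terms of higher order in $v$ require $l\ge2$. Thus
$$\|M_l\|_F\le C^l\big(\lambda\mathbf 1_{l\ge s}+\lambda^2\mathbf 1_{l\ge2}\big).$$
By (3), the quantity (11) is at most $C(N_s\lambda^2+N_2\lambda^4)$.

Let $v$ range over a $\lambda/2$-separated subset of the ball with at least $2^{d-1}$ points. For distinct $v,v'$, take $\omega=\frac12\big(u_1+(v-v')/|v-v'|\big)$. Then
$$\mathcal F\Gamma_v(\omega)-\mathcal F\Gamma_{v'}(\omega)=\frac{i|v-v'|}{2K}\big(1-e^{i/2}\big)^{s-1}+\mathcal O(\lambda^2).$$
For small $\lambda$, this has modulus at least $c\lambda$. Step 1 therefore applies with $\lambda^2=c\min\{1,d/N_s,\sqrt{d/N_2}\}$.

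**Step 3: The dimension-free term.** Place the moving means at $x_ju_1$. The map from $(x_0,\dots,x_{s-1})$ to the first $s$ moments has an invertible Vandermonde Jacobian at $x_j=j$. By the inverse function theorem, for small $\lambda$ there is a displacement of size $\mathcal O(\lambda)$ that preserves the first $s-1$ moments and changes the $s$-th by $\lambda$.

For this pair, $\|M_l\|_F\le C^l\lambda\mathbf 1_{l\ge s}$, so (11) is at most $CN_s\lambda^2$. Apply Lemma B.1(c) on the line, with $\chi(x)=x^s$ on $[-1,K]$, and evaluate at $\omega=0$. This shows that the pair is $c\lambda$-separated. Step 1 applies with $\lambda^2=c\min\{1,1/N_s\}$.

The larger of the two lower bounds is at least $c\min\{1,\rho_s\}$. For $d\le4$, Step 3 alone suffices, because $\rho_s\le5/N_s$. ∎

## E Proof of Theorem 4.3

In Algorithm 1, let the candidates have arbitrary weights of at least $w_0$. Inequality (4) holds with either value of $\rho$ in place of $\rho_s$.

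**Part (i).** In Steps 1–5 of Appendix C, equal weights were used only to pass from (9) to (10). Take $s=K$, and replace that passage by Lemma B.1(a) with $m=2K$. This gives $\|\nu\|_1^2\le Ct/N_{2K-1}$ and proves the upper bound.

For the lower bound, Step 2 of Appendix D with $s=K$ gives the first term. For the second, consider
$$(w,x)\mapsto\Big(\sum_jw_jx_j^l\Big)_{l=0}^{2K-1}$$
at $w_j=1/K$ and $x_j=j$, for $0\le j<K$. Its Jacobian is invertible, since a polynomial of degree below $2K$ with $K$ double roots is zero. Step 3 of Appendix D thus applies with $2K-1$ in place of the moment order $s$. For small $\lambda$, the weights remain at least $w_0$.

**Part (ii).** Drop the level-$a$ term from $\mathcal L$ and output $f$. Step 1 of Appendix C needs only independent labels that take each value with probability at least $w_0$. It therefore holds for the releases, and gives $\|\Gamma-\Gamma_S\|_1^2\le Ce_a/A$ for the client's measure $\Gamma$.

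The level-1 arguments are unchanged. They give $\|\Gamma-\Gamma_S\|_1^2\le C\min\{1,dt/n\}$ and $\|\hat\Gamma-\Gamma_S\|_1^2\le Ct/n$. Lemma B.2 proves the upper bound.

For the lower bound, take means $v,-v,0,\dots,0$ with $|v|\le1$. Give our client the weights $(\frac1K+\kappa,\frac1K-\kappa,\frac1K,\dots,\frac1K)$, and give all other clients equal weights. Our client's measure satisfies
$$\operatorname{Im}\mathcal F\Gamma(\omega)=2\kappa\sin\langle\omega,v\rangle.\tag{12}$$

First fix $\kappa=1/K-w_0$, and let $v$ range over the packing in Appendix D. By (12), the members are $c\lambda$-separated. Relative to $v=0$, a clean latent contributes divergence at most $\lambda^2/2$. Another client's release contributes at most $CA^2\lambda^4$ by (3), since its mean is zero. For $d\ge5$, the testing reduction applies with $\lambda^2=c\min\{1,d/n,\sqrt{d/N_2}\}$.

Next fix $v=u_1$, and compare $\kappa=0$ with $\kappa=c/\sqrt n$. The other clients' laws coincide, so the total divergence is at most $Cn\kappa^2\le1/2$. By (12), the testing reduction gives error $c/n$. This also covers $d\le4$. ∎

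## F Proof of Theorem 4.4

All constants in this section are absolute.

**Step 1: One sample.** Fix a level $b$, with true means $\theta_j=b\mu_j$ and starting points $\theta^0_j$. Let $E_j$ be the Voronoi cells of the starting points, and put $D_{ij}=|\theta_i^0-\theta_j^0|$. Let $\Omega$ be the product of the radius-$r$ balls around the $\theta_j^0$. Define
$$H(y)=\big((y-\theta_j^0)\mathbf 1_{E_j}(y)\big)_{j\le K},\qquad\Phi(\theta')=\sum_i\mathbb E\,H(\theta'_i+Z),\quad Z\sim\mathcal N(0,I_d).$$
The $(j,i)$ block of the Jacobian of $\Phi$ is
$$\mathbb E\big[(\theta_i'+Z-\theta_j^0)Z^\top\mathbf 1\{\theta_i'+Z\in E_j\}\big].$$

Let $\theta'\in\Omega$ and $i\ne j$. The event in the indicator requires a fixed unit projection of $Z$ to be at least $D_{ij}/2-r\ge D_{ij}/4$. Its probability is at most $e^{-D_{ij}^2/32}$. For large $C_0$, Hölder's inequality bounds the operator norm of the block by
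$$CD_{ij}e^{-D_{ij}^2/64}\le\frac1{4K}.$$
Without its indicator, a diagonal block equals $I$. Summing the same estimate over the other cells shows that it is within $1/4$ of $I$.

The block norms of $D\Phi-I$ thus have row and column sums at most $1/2$, so $\|D\Phi-I\|_{\rm op}\le1/2$. Since $\Omega$ is convex, $|\Phi(\theta')-\Phi(\theta)|\ge|\theta'-\theta|/2$ on $\Omega$.

Let $\bar H$ be the sample mean of $H$, and let $\hat\theta$ minimize $|\Phi(\theta')-K\bar H|$ over $\Omega$. Because $\Phi(\theta)=K\,\mathbb E\bar H$, we have $|\hat\theta-\theta|\le4K|\bar H-\mathbb E\bar H|$. Also $\mathbb E|H(Y)|^2=\mathbb E\min_j|Y-\theta_j^0|^2\le d+r^2\le2d$. Hence
$$\mathbb E\,\frac1{2K}\sum_j|\hat\theta_j-b\mu_j|^2\le\frac{16Kd}{m_b}.\tag{13}$$

**Step 2: Composition.** Let $g$ have the level-$a$ estimates as its means. Let $f$ have means $\hat\theta_j/b$, at the level that maximizes $b^2m_b$. By convexity of KL, (2) and (13),
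$$\mathbb E\,\mathrm{KL}(q\|p)\le\frac{16Kd}N+\frac{16Kd}{\max\{n,AN\}}\le\frac{64Kd}{n+AN}.$$

**Step 3: Lower bound.** Let $\mu_j=z_j+\lambda\zeta_j$, with $\zeta\in\{\pm1\}^{Kd}$ and $\lambda^2=\min\{1/d,K/(4N_1)\}$. Use the starting points $bz_j$. By convexity and (11), two sign vectors that differ in one coordinate give data laws with divergence at most $2\lambda^2N_1/K\le1/2$.

As the centers $z_j$ move apart, the squared Hellinger distance between two members tends to
$$\frac2K\sum_j\big(1-e^{-|\mu_j-\mu'_j|^2/8}\big).$$
The family is finite, and $|\mu_j-\mu_j'|\le2$. So for sufficiently distant centers, the separation hypothesis holds and this distance is at least $c\lambda^2/K$ times the Hamming distance.

Decode $\hat p$ to the member nearest in Hellinger distance. By Assouad's lemma, the expected Hamming error is at least $Kd/4$ for some $\zeta$. The triangle inequality and the bound of squared Hellinger distance by KL give
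$$\mathbb E\,\mathrm{KL}(q\|\hat p)\ge cd\lambda^2\ge c_0\min\{1,Kd/N_1\}.\qquad∎$$
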